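\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{op}[theorem]{Open Problem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Hidden memberships in the block preferential attachment model:\\
lower bounds and the detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block preferential attachment model with one edge per node and positive
affinities, when the arrival order is observed and the memberships are not. Every affinity
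matrix is obtained from a balanced one, whose communities share one power law, by giving
each community a fitness. For every fixed balanced model we find the size at which a
vanishing log-fitness becomes detectable. Along an eigenvector of the balanced kernel with
eigenvalue $\lambda\ne0$ it is $n^{-(1+\lambda^2)/4}$, and for $\lambda=0$ it is
$(n\log n)^{-1/4}$. No test succeeds below this boundary, and a linear-time test succeeds
above it. For Buckley--Osthus weights with a known parameter $a\ge1$ we also find the
boundary, which changes regime at $\lambda^2=(a-1)/(2a)$. It follows that no estimator of
the power-law exponent is $\sqrt n$-consistent uniformly near a balanced model.
\end{abstract}

\section{Introduction}

Many networks grow one node at a time, and their nodes belong to groups that nobody
records. Preferential attachment \cite{BA} explains the heavy-tailed degrees of such
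networks, and block structure describes the groups. Guo, Tang and Tang \cite{GTT} analysed
maximum likelihood estimation in two models of this kind.
\begin{itemize}
\item In the Buckley--Osthus model \cite{BO}, the power-law exponent is estimated at rate
$n^{-1/2}$ from $n$ nodes. See also \cite{GV}.
\item In the block preferential attachment model (BPAM), the affinities between
communities are estimated consistently, provided the memberships are observed.
\end{itemize}
They asked what can be done when the memberships are hidden, and how the number of
communities should be chosen.

Jordan \cite{J} showed that the communities of a BPAM have their own power laws. Hajek and
Sankagiri \cite{HS} used the differences between these laws to classify nodes. In a related
model with fixed generic parameters, Wang and Wang \cite{WW} recover the memberships of hubs
from one snapshot. The difficult parameters are the \emph{balanced} ones, where the power
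laws coincide. The same difficulty arises in community modulated recursive trees
\cite{BFFN}. For a balanced version of those trees, Ben-Hamou and Velona \cite{BV} showed
that a perturbation of the uniform tree is detectable above $(\log n)^{-1/4}$ and
undetectable below $n^{-1/2}$. Their perturbation stays within the balanced family. We know
of no earlier rates for perturbations that leave it.

This paper gives the exact order of the smallest detectable departure from balance. We fix
any balanced BPAM with $K$ communities, positive parameters and one edge per node, and we
give the communities fitnesses close to one. With observed memberships, log-fitnesses are
detectable at scale $n^{-1/2}$ in all directions. With hidden memberships, each
eigendirection of the balanced kernel has its own scale: $n^{-(1+\lambda^2)/4}$ for an
eigenvalue $\lambda\neq0$, and $(n\log n)^{-1/4}$ for $\lambda=0$. So every exponent between
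$1/4$ and $1/2$ occurs. The lower bound applies to all procedures, even those that know the
arrival order and the balanced model. It is matched, for vanishing perturbations, by a test
that uses the arrival order and runs in linear time. It also shows that the $n^{-1/2}$ rate
for the power-law exponent cannot be extended uniformly to hidden communities. We prove
these results for all Buckley--Osthus weights with known $a\ge1$. The BPAM of \cite{GTT} is
the case $a=1$.

The rate $n^{-1/4}$ is familiar from overfitted finite mixtures \cite{Chen,HK}. Faster rates
appear here because the descendants of an early node partly inherit its membership, so that
their growth can be pooled. Our lower bound uses a truncated second moment with two copies
of the memberships, as is done for stochastic blockmodels \cite{MNS,BMNN}. A second moment
bound also appears in \cite{BV}. In our setting the two copies form an urn, whose three
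fluctuation regimes are those of P\'olya urns \cite{Jan} and of broadcasting on recursive
trees \cite{ADLV}, with $\lambda^2$ in place of $\lambda$.

The plan is as follows.
\begin{itemize}
\item Section \ref{s2} defines the models, states the theorems and derives them from three
lemmas.
\item Section \ref{s3} works out examples and compares them with the case of observed
memberships.
\item Section \ref{s4} discusses the limits of the results and lists open problems.
\end{itemize}
The three lemmas are proved in the appendix.

\section{Models and main results}\label{s2}

\subsection{Preferential attachment models}

Fix $a\ge1$. Node $1$ carries a loop. Node $t+1$ either attaches to a node
$v^{(t+1)}\le t$, or forms a loop, in which case we write $v^{(t+1)}=\circ$. If $d_t(v)$ is
the degree of $v$ at time $t$, its \emph{weight} is $w_t(v)=d_t(v)+a-1$. The total weight is
$T_t=(a+1)t$. Given $b>0$, let $Q$ be the law under which $v^{(t+1)}$ has conditional
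distribution
\begin{equation}\label{Q}
Q_t(v)=\frac{w_t(v)}{T_t+b}\quad(v\le t),\qquad Q_t(\circ)=\frac b{T_t+b}.
\end{equation}
For $b=a$ this is the Buckley--Osthus model, whose power-law exponent is $2+a$.

\subsection{Block preferential attachment model}

Let $K\ge2$, let $\pi$ be a positive probability vector on $[K]=\{1,\dots,K\}$, and let
$\gamma$ be a symmetric $K\times K$ matrix with positive entries. Each arriving node $v$
draws a membership $\sigma_v$ from $\pi$, independently of the past. Given $\sigma_{t+1}=l$,
node $t+1$ attaches to $v\le t$ with probability proportional to $\gamma_{l\sigma_v}w_t(v)$,
and forms a loop with probability proportional to $a\gamma_{ll}$. For $a=1$ this is the BPAM
of \cite{GTT}. For constant $\gamma$ it is the Buckley--Osthus model. We observe
$(v^{(1)},\dots,v^{(n)})$ and no memberships.

The growth rates $\theta_j$ of the communities are defined by
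\begin{equation}\label{fp}
p_j(1-\theta_j)=a\pi_j,\qquad \theta_j=\sum_l\frac{\pi_l\gamma_{lj}}{(\gamma p)_l}.
\end{equation}
There is one positive solution $p$, the minimizer of the strictly convex function
$\sum_jp_j-\sum_j\pi_j[a\log p_j+\log(\gamma p)_j]$. It is smooth in the parameters because
the Hessian is positive definite. We call $\tau=1+1/\max_j\theta_j$ the \emph{power-law
exponent}. For $a=1$ and no loops, \cite{J} proves that it is the exponent of the limiting
degree distribution.

We say that $(\pi,\gamma)$ is \emph{balanced} if $\sum_j\gamma_{lj}\pi_j=1$ for all $l$. Then
$p=(a+1)\pi$, all $\theta_j$ equal $1/(a+1)$, and $\tau=2+a$. Every positive symmetric
matrix has the form
\[
\gamma^\xi_{lj}=e^{\xi(l)}\,\gamma_{lj}\,e^{\xi(j)}
\]
with $(\pi,\gamma)$ balanced. This is Sinkhorn's normal form \cite{S}. For a given matrix
$\gamma'$, it is found by minimizing
$\frac12\sum_{l,j}\pi_l\pi_j\gamma'_{lj}e^{-\xi(l)-\xi(j)}+\sum_j\pi_j\xi(j)$. We call $\xi$
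the \emph{log-fitness}, after \cite{BB}.

From now on we fix a balanced pair $(\pi,\gamma)$. Write $P_\xi$ for the model with
parameters $(\pi,\gamma^\xi)$, and $P^n_\xi$ for the law of the observation. Let
$\ip\cdot\cdot$ and $|\cdot|$ be the inner product and norm of $L^2(\pi)$. Adding a constant
to $\xi$ does not change $P_\xi$, so we always assume $\ip\xi1=0$. The Markov kernel
\[
\kappa(j,l)=\gamma_{jl}\pi_l
\]
is self-adjoint on $L^2(\pi)$ and has positive entries. Fix an orthonormal eigenbasis
$f_1=1,f_2,\dots,f_K$, with eigenvalues $\lambda_1=1$ and $\lambda_2,\dots,\lambda_K\in(-1,1)$.
For a function $\xi$ on $[K]$, $\xi(j)$ denotes a value and $\xi_i=\ip\xi{f_i}$ a coefficient.

\subsection{Theoretical results}

For $z\in(-1,1)$ put
\[
\nu(z)=\frac{1+az}{1+a},\qquad V_n(z)=\Big(\sum_{u=1}^n(n/u)^{2\nu(z)}\Big)^{1/2}.
\]
Thus $V_n(z)$ has order $\sqrt n$, $\sqrt{n\log n}$ or $n^{\nu(z)}$, according as $\nu(z)$ is
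below, equal to or above $1/2$. The rate attached to an eigenvalue $\lambda$ is
\begin{equation}\label{rate}
r_n(\lambda)=V_n(\lambda^2)^{-1/2}\asymp
\begin{cases}
n^{-1/4},&\lambda^2<\frac{a-1}{2a},\\
(n\log n)^{-1/4},&\lambda^2=\frac{a-1}{2a},\\
n^{-(1+a\lambda^2)/(2+2a)},&\lambda^2>\frac{a-1}{2a}.
\end{cases}
\end{equation}
We measure a log-fitness by
\[
\Lambda_n(\xi)=\max_{2\le i\le K}\frac{|\xi_i|}{r_n(\lambda_i)}.
\]
Our main result is the lower bound.

\begin{theorem}\label{lower}
Fix $a\ge1$ and a balanced pair $(\pi,\gamma)$. If $\Lambda_n(\xi^n)\to0$, then
$\TV(P^n_{\xi^n},P^n_0)\to0$.
\end{theorem}

It is sharp in every direction.

\begin{theorem}\label{upper}
Fix $a\ge1$, a balanced pair $(\pi,\gamma)$, and positive sequences $M_n\to\infty$ and
$\rho_n\to0$. There is a test, computable in $O(n)$ arithmetic operations from the
observation, the two sequences, $a$ and $\lambda_2,\dots,\lambda_K$, such that
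\[
P_0(\text{reject})\to0,\qquad
\sup_{|\xi|\le\rho_n,\ \Lambda_n(\xi)\ge M_n}P_\xi(\text{accept})\to0 .
\]
With $|\xi|/r_n(0)$ in place of $\Lambda_n(\xi)$, the same holds for a test that does not
depend on $(K,\pi,\gamma)$.
\end{theorem}

Write $\tau(\xi)$ for the power-law exponent of $(\pi,\gamma^\xi)$, and let
$r_n^*=\max_{i\ge2}r_n(\lambda_i)$. By \eqref{rate}, $\sqrt n\,r_n^*$ grows like a positive
power of $n$ or faster.

\begin{corollary}\label{est}
Fix $a\ge1$, a balanced pair $(\pi,\gamma)$, $\rho>0$, and a positive sequence
$\delta_n\to0$. Every sequence of estimators $\widehat\tau_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{|\xi|\le\rho}
P_\xi\big(|\widehat\tau_n-\tau(\xi)|\ge\delta_nr_n^*\big)\ge\tfrac12 .
\]
\end{corollary}

The exponent $\tau$ is locally Lipschitz in the parameters, and is unchanged by relabelling
the communities or rescaling $\gamma$. So $r_n^*$ also bounds the locally uniform rate of
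any estimator of the parameters modulo these symmetries. This includes the marginal maximum
likelihood estimator proposed in \cite{GTT}.

\subsection{Roadmap to the proofs}

Constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $(a,\pi,\gamma)$
unless stated otherwise. The definition of $V$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{V1}
(t/s)^{\nu(z)}V_s(z)\le V_t(z)\ \ (s\le t),\qquad
V_t(\lambda\lambda')^2\le V_t(\lambda^2)V_t(\lambda'^2),\qquad V_t(\lambda^2)\ge\sqrt t.
\end{equation}
Let $\mathcal L=\{0,\lambda_2,\dots,\lambda_K\}$. Since
$2\nu(|\lambda|)=1+\nu(\lambda^2)-\frac a{a+1}(1-|\lambda|)^2$, there is $c_0\in(0,\frac12)$
such that for all $\lambda\in\mathcal L$ and $t\ge1$,
\begin{equation}\label{V2}
V_t(\lambda^2)\le V_t(|\lambda|)\le Ct^{1-c_0},\qquad
V_t(|\lambda|)^2\le Ct^{1-c_0}V_t(\lambda^2).
\end{equation}
Put $\varepsilon=c_0/10$, $\eta_t=t^{-1/2+3\varepsilon}$ and $\bar h_t=|\xi|+\eta_t$. All the
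lemmas and the proposition below concern times $t\le n$ and assume
\begin{equation}\label{standing}
|\xi|\le n^{-1/4+\varepsilon}.
\end{equation}

\paragraph{One step of the model.}
Let $\F_t$ be generated by the graph and the memberships up to time $t$. Define
\[
x_t(j)=\frac1{T_t\pi_j}\sum_{v\le t:\,\sigma_v=j}w_t(v),\qquad y_t=x_t-1,\qquad
h_t=|\xi|+|y_t|+1/t,
\]
so that $\ip{y_t}1=0$. Take $b=a\sum_l\pi_l\gamma_{ll}$ in \eqref{Q}, and set
$\sigma_\circ=\circ$. For $t\ge1$ the attachment rule reads
\begin{equation}\label{step}
P_\xi(v^{(t+1)}=v,\ \sigma_{t+1}=l\mid\F_t)=Q_t(v)A_t(\sigma_v,l),
\end{equation}
where, with $Z_t(l)=\kappa(e^\xi x_t)(l)+a\gamma_{ll}e^{\xi(l)}/T_t$,
\[
A_t(j,l)=\Big(1+\frac b{T_t}\Big)\frac{e^{\xi(j)}\kappa(j,l)}{Z_t(l)},\qquad
A_t(\circ,l)=\Big(1+\frac b{T_t}\Big)\frac{a\pi_l\gamma_{ll}e^{\xi(l)}}{b\,Z_t(l)} .
\]
All these entries lie in $[c,C]$. Let $g_t(j)=\sum_lA_t(j,l)-1$ for $j\in[K]\cup\{\circ\}$.
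Taylor expansion gives $A_t(j,l)=\kappa(j,l)+O(h_t)$ and $g_t(\circ)=O(h_t)$, and on $[K]$,
\begin{equation}\label{taylor}
g_t=\xi-\kappa^2(\xi+y_t)+O(|\xi|^2+|y_t|^2+1/t).
\end{equation}
The linearized equilibrium is
\[
\bar y=\sum_{i\ge2}\frac{1-\lambda_i^2}{a+\lambda_i^2}\,\xi_if_i,\qquad
\bar g=\xi-\kappa^2(\xi+\bar y)=a\bar y .
\]
In particular $|\bar g_i|\asymp|\xi_i|$.

\begin{lemma}\label{conc}
For every $q\ge1$, under $P_\xi$, $(\E|y_t-\bar y|^q)^{1/q}\le C_q\,t^{-1/2+2\varepsilon}$.
\end{lemma}

Given $L\ge1$, call a time $t$ \emph{good} if $|y_t-\bar y|\le L\eta_t$. By Lemma \ref{conc}
with large $q$, and by \eqref{taylor},
\begin{equation}\label{good}
P_\xi(t\text{ is not good})\le\frac C{Lt^{10}};\qquad
h_t\le C_L\bar h_t\ \text{ and }\ |g_t-\bar g|\le C_L\eta_t\ \text{ if $t$ is good.}
\end{equation}

\paragraph{The lower bound.}
Define a stopped model $\widehat P_\xi$ as follows. From the first time that is not good,
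replace every $A_t(\cdot,l)$ by $\pi_l$, so that the graph continues according to $Q$. Write
$\widehat A_t$ and $\widehat g_t$ for the stopped quantities. By \eqref{good},
$\TV(\widehat P^t_\xi,P^t_\xi)\le C/L$ for $t\le n$. The likelihood ratio
\[
\mathsf L_t=\frac{d\widehat P^t_\xi}{dQ^t}
=\sum_{\sigma\in[K]^t}\pi_{\sigma_1}\prod_{s=1}^{t-1}
\widehat A_s(\sigma_{v^{(s+1)}},\sigma_{s+1})
\]
is a $Q$-martingale. Its square is a sum over two membership sequences $\sigma,\sigma'$.
Primes will denote quantities computed from $\sigma'$.

The \emph{pair chain} starts with independent $\sigma_1,\sigma_1'\sim\pi$. At time $t$ it
chooses $(v^{(t+1)},\sigma_{t+1},\sigma'_{t+1})=(v,l,l')$ with probability
\[
\frac{Q_t(v)\widehat A_t(\sigma_v,l)\widehat A'_t(\sigma'_v,l')}{1+\chi_t},\qquad
\chi_t=\sum_{v\in[t]\cup\{\circ\}}Q_t(v)\,\widehat g_t(\sigma_v)\,\widehat g_t'(\sigma'_v).
\]
These probabilities sum to one because $\sum_vQ_t(v)\widehat g_t(\sigma_v)=0$, and likewise
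for $\sigma'$. Writing $\widetilde\E$ for expectation under the pair chain, we obtain the
identity
\begin{equation}\label{second}
\E_Q\mathsf L_t^2=\widetilde\E\prod_{s=1}^{t-1}(1+\chi_s).
\end{equation}
Let $\|X\|_{\psi_2}=\inf\{s>0:\widetilde\E e^{X^2/s^2}\le2\}$ be the sub-Gaussian norm, and
let $\Sigma_k=\sum_{t=k}^{n-1}|\chi_t|$.

\begin{lemma}\label{pair}
If $\Lambda_n(\xi)\le1$, then $\|\Sigma_k\|_{\psi_2}\le C_L(\Lambda_n(\xi)^2+k^{-c})$ for
$1\le k<n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\xi\in\{0,\xi^n\}$. For large $n$ we have $\Lambda_n(\xi)\le1$, and \eqref{standing}
holds by \eqref{V1}. The martingale property, \eqref{second}, Cauchy--Schwarz and Lemma
\ref{pair} give
\[
\E_Q(\mathsf L_n-\mathsf L_k)^2=\E_Q\mathsf L_n^2-\E_Q\mathsf L_k^2
\le\widetilde\E[\Sigma_ke^{\Sigma_1}]\le C_L(\Lambda_n(\xi)^2+k^{-c}).
\]
Now $\mathsf L_k$ is the density of the graph that follows $\widehat P_\xi$ until time $k$ and
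$Q$ afterwards. Applying the triangle inequality with both values of $\xi$, we get
\[
\TV(P^n_{\xi^n},P^n_0)\le\TV(P^k_{\xi^n},P^k_0)+C/L+C_L(\Lambda_n(\xi^n)^2+k^{-c})^{1/2}.
\]
For fixed $k$ the first term on the right tends to zero, since $\xi^n\to0$. Let
$n\to\infty$, then $k\to\infty$, then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{est}]
Put $x=p/((a+1)\pi)$ and $g(j)=(a+1)\theta_j-1$. For the matrix $\gamma^\xi$, equation
\eqref{fp} becomes $a(x-1)=xg$ with $1+g=e^\xi\kappa(1/\kappa(e^\xi x))$. Differentiating at
$\xi=0$ gives $g=\bar g+O(|\xi|^2)$. Since $\bar g$ has mean zero,
$\max_j\bar g(j)\ge c|\xi|$. Hence $\tau(0)-\tau(\xi)\ge c|\xi|$ for small $\xi$.

Take $\xi^n=C\delta_nr_n^*f_i$, where $r_n(\lambda_i)=r_n^*$ and $C$ is large. Then
$\tau(0)-\tau(\xi^n)\ge2\delta_nr_n^*$, so the two events on which $\widehat\tau_n$ is accurate
are disjoint. By Theorem \ref{lower} their probabilities, under $P_0$ and $P_{\xi^n}$
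respectively, sum to at most $1+o(1)$.
\end{proof}

\paragraph{The test.}
From here on $L=1$. Let $m=\lfloor n/3\rfloor$. For $v\le m$ and $r=1,2$, define
\[
X^r_v=w_m(v)\sum_{t=rm}^{(r+1)m-1}\Big(\frac{\mathbf 1\{v^{(t+1)}=v\}}{w_t(v)}-\frac1{T_t}\Big),
\qquad
S_n(\lambda)=\sum_{u,v\le m}\lambda^{\dist(u,v)}X^1_uX^2_v .
\]
Here $\dist$ is the graph distance, $0^0=1$, and $\lambda^\infty=0$. Thus $S_n(\lambda)$
correlates the excess growth of nearby nodes in two successive periods. Apart from its
loops the graph is a forest, so $S_n(\lambda)$ is computed in $O(n)$ operations by one upward
and one downward pass.

To analyse it, attach auxiliary signs $\omega_v=\pm1$ with parameter $z$ to the nodes, using
independent randomness. A node with a loop gets a uniform sign. Any other node copies the
sign of its parent with probability $(1+z)/2$, and takes the opposite sign otherwise. Then
$\E[\omega_u\omega_v\mid\F_m]=z^{\dist(u,v)}$ for $u,v\le m$. Put
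\[
R_k(t)=\sum_{v\le t}w_t(v)f_k(\sigma_v)\omega_v,\qquad Y=\sum_{k\ge2}\bar g_kR_k(m),\qquad
J_n=\max_{k\ge2}\frac{|\xi_k|V_n(\lambda\lambda_k)}{V_n(\lambda^2)^{1/2}}.
\]
Limits in the next two statements are along any sequence of pairs $(n,\xi)$ that satisfy
\eqref{standing}, with $n\to\infty$.

\begin{lemma}\label{signs}
Let $\lambda\in\mathcal L$. Under $P_\xi$:
\begin{enumerate}
\item[(i)] for $z\in\{\lambda,\lambda^2\}$ and $k\in[K]$, $\E R_k(t)^2\le CV_t(|z|)^2$;
\item[(ii)] for $z=\lambda$, if $J_n\to\infty$ then $Y^2/(J_nV_n(\lambda^2))\to\infty$ in
probability.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{stat}
Let $\lambda\in\mathcal L$ and $V=V_n(\lambda^2)$. Then $P_0(|S_n(\lambda)|\ge xV)\le C/x+C/n$
for all $x>0$. If $J_n\to\infty$, then $S_n(\lambda)/(J_nV)\to\infty$ in $P_\xi$-probability.
\end{proposition}

\begin{proof}
Let $B=(\lambda^{\dist(u,v)})_{u,v\le m}$. It is a covariance matrix, so it defines a
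semi-inner product $\ip\cdot\cdot_B$, and $S_n(\lambda)=\ip{X^1}{X^2}_B$. Let
$D=\mathrm{diag}(w_m(v))$ and $F^2=\tr(BDBD)$. For a function $f$ on $[K]$, write $Df$ for
the vector $(w_m(v)f(\sigma_v))_{v\le m}$. We have $F^2=\E[R_1(m)^2\mid\F_m]$ when
$z=\lambda^2$, and $\|Df_k\|_B^2=\E[R_k(m)^2\mid\F_m]$ when $z=\lambda$. Lemma \ref{signs}(i)
and \eqref{V2} therefore give
\begin{equation}\label{FB}
\E F^2\le CV^2,\qquad\eta_m^2\,\E\|Df_k\|_B^2\le CV.
\end{equation}

By \eqref{step}, the term of $X^r_v$ at time $t$ has conditional mean
$w_m(v)[(1+g_t(\sigma_v))/(T_t+b)-1/T_t]$. Hence
\[
X^r=c_rD\bar g+De^r+U^r .
\]
Here $c_r=\sum_{t=rm}^{(r+1)m-1}1/T_t\asymp1$, $e^r$ is a random function on $[K]$, and $U^r$
is a sum of martingale differences. On the event $G$ that all times in $[m,n]$ are good,
$|e^r|\le C\eta_m$. By \eqref{good}, $P_\xi(G^c)\le C/n$.

At time $t$, the random part of the increment of $X^r$ has at most one nonzero coordinate.
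It equals $w_m(v)/w_t(v)$ at $v$ with probability at most $Cw_t(v)/t$. Since
$w_m(v)\le w_t(v)$, the covariance matrix of $U^r$ given $\F_{rm}$ is at most $CD$. The
operator norm of $B^{1/2}DB^{1/2}$ is at most its Frobenius norm $F$. So for every
$\F_m$-measurable vector $x$,
\begin{align*}
\E[\ip x{U^r}_B^2\mid\F_m]&\le Cx^{\top}BDBx\le CF\|x\|_B^2,\\
\E[\ip{U^1}{U^2}_B^2\mid\F_m]&\le C\,\E[(U^1)^{\top}BDBU^1\mid\F_m]\le CF^2 .
\end{align*}
Expand $De^r=\sum_ke^r_kDf_k$. On $G$ we obtain
\begin{equation}\label{Sexp}
\big|S_n(\lambda)-c_1c_2\|D\bar g\|_B^2\big|\le C\|D\bar g\|_B\,\Xi+C\,\Xi',
\end{equation}
where, with $0/0=0$,
\begin{align*}
\Xi&=\eta_m\sum_k\|Df_k\|_B+\sum_r\frac{|\ip{D\bar g}{U^r}_B|}{\|D\bar g\|_B},\\
\Xi'&=\eta_m^2\sum_k\|Df_k\|_B^2+\eta_m\sum_{k,r}|\ip{Df_k}{U^r}_B|+|\ip{U^1}{U^2}_B| .
\end{align*}
The conditional bounds above and \eqref{FB} give $\E\Xi^2\le CV$ and $\E\Xi'\le CV$.

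If $\xi=0$ then $\bar g=0$, and the first claim follows from Markov's inequality. For the
second claim, note that $\|D\bar g\|_B^2=\E[Y^2\mid\F_m]$. The conditional Markov inequality
gives $P_\xi(\|D\bar g\|_B^2\le x)\le2P_\xi(Y^2\le2x)$. By Lemma \ref{signs}(ii),
$\|D\bar g\|_B^2/(J_nV)\to\infty$ in probability, and \eqref{Sexp} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $n$ is a power of two, since discarding at most half of the data changes
$\Lambda_n$ by a bounded factor. Let $n_0$ be the largest power of two not exceeding
$\min(n,1/\rho_n)$, and put $\widetilde S_t=\max_{i\ge2}S_t(\lambda_i)/V_t(\lambda_i^2)$. Reject
if $\widetilde S_n\ge M_n$, or if $\widetilde S_t\ge(\log t)^2$ for some power of two
$t\in[n_0,n]$. This takes $O(n)$ operations. By Proposition \ref{stat},
\[
P_0(\text{reject})\le C/M_n+C/n+C\sum_{j:\,2^j\ge n_0}(j^{-2}+2^{-j})\to0.
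\]

Take any sequence of alternatives $\xi$. Since $\Lambda_{n_0}(\xi)\le C\rho_n\sqrt{n_0}\to0$,
there is a largest power of two $t\in[n_0,n]$ with $\Lambda_t(\xi)\le(\log t)^2$. Then
$t\to\infty$, and \eqref{standing} eventually holds with $t$ in place of $n$. If $t=n$, then
$\Lambda_t\ge cM_n$. Otherwise $\Lambda_t\ge c\Lambda_{2t}\ge c(\log t)^2$. Let $i$ attain the
maximum in $\Lambda_t$. For $\lambda=\lambda_i$ we have $J_t\ge\Lambda_t$. So
$\widetilde S_t/\Lambda_t\to\infty$ in probability, and the test rejects with probability
tending to one.

For the last assertion, repeat the argument with $\widetilde S_t=S_t(0)/V_t(0)$. When
$\lambda=0$ we have $J_t\asymp|\xi|/r_t(0)$.
\end{proof}

\section{Examples}\label{s3}

\subsection{Buckley--Osthus model}

Let $\gamma\equiv1$. Then $P_0$ is the Buckley--Osthus model, and $P_\xi$ gives each node a
hidden fitness taking finitely many values. All nontrivial eigenvalues vanish. The boundary
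between one community and several is therefore $(n\log n)^{-1/4}$ for $a=1$, and $n^{-1/4}$
for $a>1$. It is attained by the test that knows nothing about the communities. By Corollary
\ref{est}, allowing for two hidden communities already makes the locally uniform rate for
the exponent no better than these, compared with $n^{-1/2}$ in the one-community model.

\subsection{Block preferential attachment model}

Take $\pi=(\frac12,\frac12)$, $|\lambda|<1$, and
\[
\gamma^\xi=\begin{pmatrix}(1+\lambda)e^{2\delta}&1-\lambda\\
1-\lambda&(1+\lambda)e^{-2\delta}\end{pmatrix}.
\]
Here $\xi=(\delta,-\delta)$ and $\lambda_2=\lambda$, so the boundary is
$|\delta|\asymp r_n(\lambda)$. Table \ref{tab} lists some values. For $a=1$ every increase in
$|\lambda|$ improves the rate. For $a>1$ the rate does not improve until $\lambda^2$ reaches
$(a-1)/(2a)$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
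\toprule
&$\lambda=0$&$|\lambda|=1/2$&$|\lambda|=3/4$\\
\midrule
$a=1$&$(n\log n)^{-1/4}$&$n^{-5/16}$&$n^{-25/64}$\\
$a=2$&$n^{-1/4}$&$(n\log n)^{-1/4}$&$n^{-17/48}$\\
$a=4$&$n^{-1/4}$&$n^{-1/4}$&$n^{-13/40}$\\
\bottomrule
\end{tabular}
\caption{Order of the detection boundary, from \eqref{rate}.}\label{tab}
\end{table}

Several rates can coexist in one model. The tensor product of two such balanced models, with
parameters $0<\lambda'<\lambda<1$, has four communities and nontrivial eigenvalues $\lambda$,
$\lambda'$ and $\lambda\lambda'$. For $a=1$ its three directions have three different
exponents.

\subsection{Observed memberships}

If the memberships are observed, the boundary is $n^{-1/2}$ in every direction. The one-step
probabilities under $P_\xi$ and $P_0$ differ by a factor $1+O(|\xi|)$, so the relative entropy
is $O(n|\xi|^2)$. Conversely, set $f_i(\circ)=0$ and sum
$f_i(\sigma_{v^{(t+1)}})-\E_0[f_i(\sigma_{v^{(t+1)}})\mid\F_t]$ over $1\le t<n$. The martingale
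part is $O_P(\sqrt n)$. Under \eqref{standing}, the drift under $P_\xi$ is
\[
\sum_t[(1-\lambda_i^2)\xi_i+O(|\xi|h_t)]=n(1-\lambda_i^2)\xi_i+o_P(n|\xi|),
\]
by \eqref{step} and Lemma \ref{conc}. So hiding the memberships costs a power of $n$ at every
balanced model.

\section{Conclusion and discussion}\label{s4}

Near a fixed balanced model, the undetectable log-fitnesses form a box whose sides are the
rates $r_n(\lambda_i)$, up to factors that diverge arbitrarily slowly. The result is sharp for
testing. For estimation we have proved only a lower bound. That bound concerns locally
uniform rates, and it does not exclude faster rates at a fixed unbalanced parameter.

\begin{op}
Suppose the balanced model is known. Can $\tau(\xi)$ be estimated at rate $r_n^*$ uniformly
in a neighbourhood of $\xi=0$? What is lost if the eigenvalues are unknown?
\end{op}

Theorem \ref{lower} also covers an observer who sees only the final unlabelled graph, but our
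test needs the arrival order.

\begin{op}
Is the boundary \eqref{rate} attainable from a single snapshot?
\end{op}

The assumption $a\ge1$ enters through Lemma \ref{conc}, where it keeps the fluctuations of the
community weights close to $t^{-1/2}$.

\begin{op}
Find the detection boundary for $0<a<1$, and for nodes that arrive with several edges.
\end{op}

\appendix

\section{Proof of Lemma \ref{conc}}

Constants may depend on $q$. A step without a loop adds $1$ to the weight of the chosen node
and creates a node of weight $a$. A loop has probability $O(1/t)$, and the new membership has
law $\pi$. Hence $|y_{t+1}-y_t|\le C/t$ and
\begin{equation}\label{drift}
\E[y_{t+1}-y_t\mid\F_t]=\frac{x_tg_t-ay_t}{(a+1)(t+1)}+O(t^{-2}).
\end{equation}

\emph{Step 1: a rough bound.} We use a Lyapunov function in the spirit of \cite{J}. Let
$\phi(s)=s-1-\log s$ for $s\ge1/4$, extended to $[0,1/4]$ by its second-order Taylor
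polynomial at $1/4$. Put $H_t=\sum_j\pi_j\phi(x_t(j))$. As $x_t$ ranges over a compact set,
$H_t\asymp|y_t|^2$.

Every node has weight at least $a\ge(a+1)/2$, and the memberships are independent. So
$\min_jx_t(j)\ge1/4$ except with probability $Ce^{-ct}$. On this event, dropping the index
$t$, the derivative of $H$ in the direction $xg-ay$ is
\[
\ip{1-1/x}{xg-ay}=\ip yg-a\ip{y^2/x}1 .
\]
We have $g=\kappa(1/\kappa x-1)+O(|\xi|+1/t)$. By self-adjointness,
\[
\ip y{\kappa(1/\kappa x-1)}=-\ip{(\kappa y)^2/\kappa x}1\le0 .
\]
Also $s-1-\log s\le(s-1)^2/s$. So the derivative is at most $-aH+C\sqrt H(|\xi|+1/t)$.
Since $a/(a+1)\ge1/2$, a second-order expansion gives, for integers $q\ge1$,
\[
\E H_{t+1}^q\le\Big(1-\frac q{2(t+1)}\Big)\E H_t^q
+\frac Ct\,\E\Big[H_t^{q-1/2}\Big(|\xi|+\frac1t\Big)+\frac{H_t^{q-1}}t\Big]+Ct^{-2q}.
\]
By Young's inequality and $|\xi|\le t^{-1/4+\varepsilon}$,
\[
\E H^q_{t+1}\le\Big(1-\frac{q(1/2-\varepsilon)}{t+1}\Big)\E H_t^q
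+Ct^{-1-q(1/2-2\varepsilon)}.
\]
Induction gives $\E H_t^q\le Ct^{-q(1/2-2\varepsilon)}$. Thus $y_t$ is
$O(t^{-1/4+\varepsilon})$ in every $L^q$.

\emph{Step 2: linearization.} Fix $i\ge2$ and put $z_t=\ip{y_t-\bar y}{f_i}$. By
\eqref{drift}, \eqref{taylor} and Step 1,
\[
z_{t+1}=\Big(1-\frac{\beta}{t+1}\Big)z_t+\frac{\zeta_{t+1}+e_t}{t+1},\qquad
\beta=\frac{a+\lambda_i^2}{a+1}\in[\tfrac12,1).
\]
Here the $\zeta_t$ are bounded martingale differences and
$\|e_t\|_q\le Ct^{-1/2+2\varepsilon}$. The product of the factors $1-\beta/(u+1)$ over
$s\le u<t$ is at most $C(s/t)^{1/2}$. Azuma's and Minkowski's inequalities give
\[
\|z_t\|_q\le C\Big(\sum_{s\le t}\frac st\,s^{-2}\Big)^{1/2}
+C\sum_{s\le t}\Big(\frac st\Big)^{1/2}s^{-3/2+2\varepsilon}\le Ct^{-1/2+2\varepsilon}.
\]
Since $\ip{y_t-\bar y}1=0$, the lemma follows.\qed

\section{Proof of Lemma \ref{pair}}

We first record a formula that is also used in Appendix \ref{appC}. Suppose that
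\[
R(t+1)=(1+\nu(z)/t)R(t)+\zeta_{t+1}+e_t,
\]
where $R(1)$ and the martingale differences $\zeta_t$ are bounded. Since $\nu(z)>-1$, we have
$\Gamma_{s,t}(z):=\prod_{u=s}^{t-1}(1+\nu(z)/u)\asymp(t/s)^{\nu(z)}$. For $t_0\le t$,
\begin{equation}\label{voc}
R(t)=\Gamma_{t_0,t}(z)R(t_0)+\sum_{s=t_0}^{t-1}\Gamma_{s+1,t}(z)(\zeta_{s+1}+e_s).
\end{equation}
By Azuma's inequality, in both the $L^2$ norm and the $\psi_2$ norm,
\begin{equation}\label{lin}
\|R(t)\|\le CV_t(z)+C\sum_{s<t}(t/s)^{\nu(z)}\|e_s\|.
\end{equation}

In the rest of this proof constants may depend on $L$. Since $\Lambda_n\le1$, we have
$|\xi|\le C\Lambda_nn^{-1/4}$. Therefore
\begin{equation}\label{hbar}
1/t\le\bar h_t^2\le Ct^{-1/2},\qquad\sum_{t=k}^n\bar h_t^4\le C(\Lambda_n^2+k^{-c}).
\end{equation}
Let $t_*$ be the first time that is not good for $\sigma$ or for $\sigma'$. Then $\chi_t=0$ for
$t\ge t_*$. For $t\le t_*$ define the overlaps
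\[
R_{ij}(t)=\sum_{v\le t}w_t(v)f_i(\sigma_v)f_j(\sigma'_v).
\]

\emph{Step 1: $\chi_t$ in terms of overlaps.} Let $t<t_*$ and $i,j\ge2$. Then $R_{11}=T_t$,
$R_{i1}=T_t\ip{y_t}{f_i}=O(t\bar h_t)$, and likewise $R_{1j}=O(t\bar h_t)$. By \eqref{good},
$|\ip{g_t}{f_i}|\le C(|\xi_i|+\eta_t)$. By \eqref{taylor}, $\ip{g_t}1=O(\bar h_t^2)$. The same
bounds hold for $g_t'$. The loop contributes $O(\bar h_t^2/t)$ to $\chi_t$. Expanding $g_t$
and $g'_t$ in the eigenbasis, we get
\begin{equation}\label{chi}
|\chi_t|\le\frac Ct\sum_{i,j\ge2}(|\xi_i|+\eta_t)(|\xi_j|+\eta_t)|R_{ij}(t)|+C\bar h_t^4 .
\end{equation}

\emph{Step 2: the drift of the overlaps.} The step $(v,l,l')$ with $v\ne\circ$ increases
$R_{ij}$ by $f_i(\sigma_v)f_j(\sigma'_v)+af_i(l)f_j(l')$. Loops have probability $O(1/t)$. For
$t<t_*$ the conditional mean of the increment is therefore
\[
\sum_{v\le t}\frac{w_t(v)}{(1+\chi_t)(T_t+b)}\Big[(f_i+\alpha)(\sigma_v)\,(f_j+\alpha')(\sigma'_v)
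+a(\lambda_if_i+\beta)(\sigma_v)\,(\lambda_jf_j+\beta')(\sigma'_v)\Big]+O(1/t).
\]
Here $\alpha=g_tf_i$ and $\beta=(A_t-\kappa)f_i$, and $\alpha',\beta'$ are defined in the same
way from $\sigma'$ and $f_j$. All four are functions on $[K]$ of size $O(\bar h_t)$.

We have $1/(1+\chi_t)=1+O(\bar h_t^2)$. Products of two small functions also contribute
$O(\bar h_t^2)$. In the cross terms, expand the small function in the eigenbasis. Its constant
component contributes $O(\bar h_t^2)$, by the bounds on $R_{1j}$ and $R_{i1}$. So for
$i,j\ge2$ the recursion leading to \eqref{lin} holds with $z=\lambda_i\lambda_j$ and
\begin{equation}\label{eij}
|e_t|\le\frac{C\bar h_t}t\sum_{q\ge2}\big(|R_{qj}(t)|+|R_{iq}(t)|\big)+C\bar h_t^2 .
\end{equation}
For $t\ge t_*$, extend $R_{ij}$ by the same recursion with $\zeta_{t+1}=e_t=0$. Then
\eqref{chi} and \eqref{eij} hold for all $t<n$.

\emph{Step 3: the size of the overlaps.} Put $\ell_i(t)=V_t(\lambda_i^2)^{1/2}$ and
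\[
\mu_t=\max_{i,j\ge2}\frac{\|R_{ij}(t)\|_{\psi_2}}{\ell_i(t)\ell_j(t)}.
\]
By \eqref{V1} and \eqref{V2}, $\ell_q(t)/\ell_i(t)\le Ct^{1/4-c_0/2}$ for all $q,i\ge2$. Since
$\bar h_t\le Ct^{-1/4}$, inequality \eqref{eij} gives
\[
\|e_s\|_{\psi_2}\le C\mu_s\,s^{-1-c_0/2}\,\ell_i(s)\ell_j(s)+C\bar h_s^2 .
\]
We insert this in \eqref{lin} and use three facts.
\begin{itemize}
\item By \eqref{V1}, $V_t(\lambda_i\lambda_j)\le\ell_i(t)\ell_j(t)$.
\item By \eqref{V1} and $2\nu(\lambda_i\lambda_j)\le\nu(\lambda_i^2)+\nu(\lambda_j^2)$, we have
$(t/s)^{\nu(\lambda_i\lambda_j)}\ell_i(s)\ell_j(s)\le\ell_i(t)\ell_j(t)$.
\item By Cauchy--Schwarz and \eqref{hbar},
$\sum_{s<t}(t/s)^{\nu(\lambda_i\lambda_j)}\bar h_s^2\le CV_t(\lambda_i\lambda_j)$.
\end{itemize}
The result is $\mu_t\le C+C\sum_{s<t}s^{-1-c_0/2}\mu_s$. Gronwall's inequality gives
$\mu_t\le C$.

\emph{Step 4: summation.} By \eqref{chi}, Step 3 and the triangle inequality,
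\[
\|\Sigma_k\|_{\psi_2}\le C\sum_{i\ge2}\sum_{t=k}^n(\xi_i^2+\eta_t^2)\frac{V_t(\lambda_i^2)}t
+C\sum_{t=k}^n\bar h_t^4 .
\]
As $\nu(\lambda_i^2)>0$, \eqref{V1} gives
$\sum_{t\le n}V_t(\lambda_i^2)/t\le CV_n(\lambda_i^2)$. So the terms with $\xi_i^2$ sum to at
most $C\Lambda_n^2$. By \eqref{V2}, the terms with $\eta_t^2$ sum to at most
$C\sum_{t\ge k}t^{-1+6\varepsilon-c_0}\le Ck^{-c}$. The last sum is bounded in
\eqref{hbar}.\qed

\section{Proof of Lemma \ref{signs}}\label{appC}

Enlarge $\F_t$ by the signs of the first $t$ nodes. Let
$|R(t)|^2=\sum_{k=1}^KR_k(t)^2$.

\emph{Part (i).} If node $t+1$ attaches to $v$ and has membership $l$, then $R_k$ increases by
\begin{equation}\label{inc}
f_k(\sigma_v)\omega_v+af_k(l)\omega_{t+1},
\end{equation}
and $\omega_{t+1}$ has conditional mean $z\omega_v$. On a loop the increment has mean zero. Use
\eqref{step} and $A_t=\kappa+O(h_t)$, and expand the error in the eigenbasis. This gives
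\[
R_k(t+1)=\Big(1+\frac{\nu(z\lambda_k)}t\Big)R_k(t)+\zeta_{t+1,k}+e_{t,k},\qquad
|e_{t,k}|\le\frac{Ch_t|R(t)|}t,
\]
with bounded martingale differences $\zeta_{t,k}$. By \eqref{good},
\begin{equation}\label{ek}
\|e_{t,k}\|_2\le C\bar h_t\|R(t)\|_2/t+Ct^{-5}.
\end{equation}
Since $\nu(z\lambda_k)\le\nu(|z|)$, inequalities \eqref{lin} and \eqref{V1} show that
$\mu_t=\|R(t)\|_2/V_t(|z|)$ satisfies $\mu_t\le C+C\sum_{s<t}\mu_s\bar h_s/s$. We have
$\bar h_s\le2s^{-1/4+\varepsilon}$, so Gronwall's inequality proves (i).

\emph{Part (ii).} Let $z=\lambda$ and $V=V_n(\lambda^2)$. Fix an integer $t_0$ and take
$m\ge4t_0$. Below, vectors are indexed by $k\ge2$ and carry the Euclidean norm, and sums over
$t$ run over $t_0\le t<m$. By \eqref{voc},
\[
Y=Y_0+\sum_t\alpha_t\cdot\zeta_{t+1}+\sum_t\alpha_t\cdot e_t,\qquad
\alpha_{t,k}=\bar g_k\,\Gamma_{t+1,m}(\lambda\lambda_k),
\]
where $Y_0$ is $\F_{t_0}$-measurable. The $\alpha_t$ are deterministic. Put
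$W^2=\sum_t|\alpha_t|^2$. Then
\begin{equation}\label{W}
W^2\ge c_{t_0}J_n^2V,\qquad|\alpha_t|^2\le CW^2/t .
\end{equation}
The first bound holds because deleting the first $t_0$ terms of $V_m(\lambda\lambda_k)^2$
changes it by a factor depending only on $t_0$. The second holds because
$|\alpha_s|\asymp|\alpha_t|$ for $s\in[t/2,2t]$, and at least $ct$ such $s$ lie in $[t_0,m)$.

We first bound the drift. By \eqref{ek} and part (i),
\[
\E\Big|\sum_t\alpha_t\cdot e_t\Big|\le C\sum_t|\alpha_t|(\eta_t+|\xi|)\frac{V_t(|\lambda|)}t .
\]
By Cauchy--Schwarz and \eqref{V2}, the terms with $\eta_t$ sum to at most $CWt_0^{-c}$. For the
other terms use $|\alpha_t|\le C|\xi|(m/t)^{\nu(|\lambda|)}$. By \eqref{V1}, \eqref{V2} and
\eqref{standing}, they sum to at most
\[
C|\xi|^2V_m(|\lambda|)\log m\le Cm^{2\varepsilon-c_0/2}(\log m)\,V^{1/2}=o(W).
\]

Next we compute the conditional covariance of $\zeta_{t+1}$. The memberships of the parent and
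the new node have conditional law $\pi_j\kappa(j,l)+O(h_t)$. The product of their signs has
mean $\lambda$, independently of these memberships. By \eqref{inc}, the covariance matrix is
\[
\mathrm{diag}(\varsigma_k^2)+O\big(h_t+|R(t)|^2/t^2\big),\qquad
\varsigma_k^2=1+a^2+2a\lambda\lambda_k\ge2a(1-|\lambda|)>0.
\]
The error term has expectation at most $Ct^{-c}$, by \eqref{good}, part (i) and \eqref{V2}.

Fix $\delta\in(0,1)$, take $t_0\ge C\delta^{-2}$, and let $|\vartheta|\le1/\delta$. By \eqref{W},
the numbers $\varphi_t=1-\vartheta^2\sum_k\varsigma_k^2\alpha_{t,k}^2/(2W^2)$ lie in $[0,1]$. A
third-order expansion and \eqref{W} give
\[
\E\Big|\E\big[e^{\mathrm i\vartheta\,\alpha_t\cdot\zeta_{t+1}/W}\mid\F_t\big]-\varphi_t\Big|
\le C\delta^{-3}t_0^{-c}\,|\alpha_t|^2/W^2 .
\]
Condition successively on $\F_{m-1},\dots,\F_{t_0}$ and add the drift bound. Uniformly in
$|\vartheta|\le1/\delta$, we get
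\[
\big|\E e^{\mathrm i\vartheta Y/W}\big|\le\prod_t\varphi_t+C\delta^{-3}t_0^{-c}+o(1)
\le e^{-c\vartheta^2}+C\delta^{-3}t_0^{-c}+o(1).
\]
Esseen's inequality \cite[Chapter 1]{Pet} states that every real random variable $X$ satisfies
$P(|X|\le\delta)\le C\delta\int_{-1/\delta}^{1/\delta}|\E e^{\mathrm i\vartheta X}|\,d\vartheta$,
with an absolute constant $C$. Hence
\[
\limsup_nP_\xi(|Y|\le\delta W)\le C\delta+C\delta^{-3}t_0^{-c}.
\]
Finally, fix $x>0$. Since $J_n\to\infty$, \eqref{W} shows that for large $n$ the event
$Y^2\le xJ_nV$ implies $|Y|\le\delta W$. Letting $t_0\to\infty$ and then $\delta\to0$ proves
(ii).\qed

\end{document}
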